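# Degree-Adaptive Entrywise Error Bounds for Spectral Ranking with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method estimates Bradley-Terry-Luce (BTL) scores by the stationary distribution of a Markov chain built from pairwise comparisons. We study its entrywise error when a semi-random adversary raises the sampling probabilities of pairs above a base level $p$. Consider $n$ items with scores of bounded dynamic range, $k$ comparisons per sampled pair, and ordered expected degrees $d_{(1)}\le\dots\le d_{(n)}$. If $np\ge C\log n$, then against every adversary the unweighted spectral method attains the rate $\max_\ell\sqrt{\log(\ell+1)/(kd_{(\ell)})}$, and this is the minimax rate for that adversary. In the same regime, an item of expected degree $d_i$ has error $O(\sqrt{\log n/(kd_i)}+1/(npk))$, and an example shows that the second term is a real bias of the method. We also allow $p$ to fall below the Erdős-Rényi connectivity threshold. With $D=d_{(1)}\min\{1,np\}$, the error is $O(\sqrt{\log n/(kD)})$ whenever $D\ge C\log n$, which is optimal on a family of block models.

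## 1 Introduction

A basic task in preference learning is to recover the strengths of $n$ items from comparisons between pairs. In the BTL model [3, 12], each item has a positive score, and its chance of winning a comparison is proportional to that score. The spectral method, or rank centrality [14], estimates the scores with one eigenvector computation. Suppose the scores have bounded dynamic range, and each pair is sampled with probability $p\gtrsim\log n/n$ and then compared $k$ times. The method's entrywise error then has the optimal order $\sqrt{\log n/(npk)}$ [5].

Lee, Makur, and Singh [11] considered a *semi-random adversary*, who samples each pair with a probability $q_{ij}\in[p,1]$ of its choice. Their main theorem [11, Theorem 3.1] recovers the bound $\sqrt{\log n/(npk)}$ for $np\gtrsim\log n$ and $k\ge5$. It assumes that the Markov chain keeps a constant spectral gap, and that $n\sum_jq_{ij}^2\lesssim(\sum_jq_{ij})^2$ for all $i$. Yang and Ma [20] removed both assumptions at the cost of a logarithmic factor, using a bound in terms of algebraic connectivity.

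These results limit the harm that the adversary can do, but they can be far from the actual error. Suppose that $k=1$ and $np\asymp\log n$, and that the adversary splits the items into cliques of size $\sqrt n$. The algebraic connectivity is still of order $\log n$, so neither bound tends to zero. We show that the error is $O(n^{-1/4}\sqrt{\log n})$, and that this remains true when $np$ is lowered to $1$.

### 1.1 Contributions

All our results assume bounded dynamic range, a common number $k\ge1$ of comparisons per sampled pair, and a graph chosen before the outcomes are drawn. None of them needs reweighting or the two structural assumptions of [11].

- We replace $np$ in the bound of [11] by $d_*\min\{1,np\}$, where $d_*$ is the minimum expected degree. The only condition is that this quantity be at least $C\log n$ (Theorem 3.1).
  - On block models made of cliques the rate is optimal, and for $np\le1$ the condition is necessary up to a constant (Proposition 3.5).
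- For $np\ge C\log n$, we bound the error of each item in terms of its own degree, with a remainder $O(1/(npk))$ (Theorem 3.2).
  - The remainder cannot be improved in general. The method can underrate a heavily compared item by this amount (Proposition 3.4).
- For $np\ge C\log n$, we determine the minimax entrywise error against each individual adversary up to a constant, and show that the spectral method attains it (Theorem 3.3). This also holds on every fixed simple graph with algebraic connectivity at least $C\log n$.

### 1.2 Related Work

Semi-random sampling was brought to BTL estimation in [19], which analyzes a reweighted maximum likelihood estimator (MLE). Besides [11], the closest works are [20] and [8]. We state them for a graph with algebraic connectivity $\lambda$ and $k$ comparisons per edge.

Yang and Ma [20] prove the bound $\log^{3/2}(n)/\sqrt{k\lambda}$ for the MLE and the spectral method when $k\lambda\gtrsim\log n$. They leave bounds for individual pairs to future work. Han, Luo, and Xu [8] obtain such bounds for the MLE when $k\lambda=\omega(\log^2n)$. Their error for the pair $(i,j)$ is $\sqrt{R_{ij}\log(n)/k}+\log^2(n)/(k\lambda)$, where $R_{ij}$ is the effective resistance. They also show that $R_{ij}\lesssim1/d_i+1/d_j$ when $\lambda\gtrsim1$. Their remainder can exceed the minimax rate by a polynomial factor. For $\lambda\ge C\log n$, our remainder for the spectral method is smaller by a factor of at least $\log n$, and it never exceeds the order of the minimax rate. Earlier bounds involving resistances or individual degrees appear in [4, 9, 10].

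Both [8] and [20] allow unequal comparison counts and let a large $k$ compensate for a small $\lambda$. In addition, [20] treats outcome-adaptive sampling. We do not cover these extensions.

Our proofs use several known ideas. The perturbation identity for stationary distributions goes back to [16], the comparison of a nonreversible chain with its symmetrization appears in [7], and the sampling argument is that of [17]. Lemma A.1(a) and the $\log n/\lambda$ part of Lemma A.1(b) are versions of [8, Proposition 1 and Lemma 2]; see also [13]. Controlling gradients by entropy is a classical device (see [1]), and lengths of electrical flows are studied in [15]. The summation by parts in Lemma A.1(c) is a variant of an identity in [6].

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge3$. We write $\delta_i$ for the $i$th basis vector, $\mathbf 1$ for the all-ones vector, and $B^+$ for the pseudoinverse of $B$. For $B\succeq0$, let $\|x\|_B^2=x^{\mathrm T}Bx$. The letter $e$ denotes a pair $(u,v)$ with $u<v$, and $b_e=\delta_u-\delta_v$. Sums over $e$ run over all pairs. The constants $c,C,C_0,C_1$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the dynamic range bound $h$.

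## 2 Problem Formulation

### 2.1 Bradley-Terry-Luce Model

Item $i$ has a score $\alpha_i\in[1,h]$, and $j$ beats $i$ with probability $p_{ij}=\alpha_j/(\alpha_i+\alpha_j)$. The target is $\pi=\alpha/\|\alpha\|_1$. We measure the error of an estimate $\tilde\pi$ by

$$\operatorname{err}(\tilde\pi)\triangleq\max_i|\tilde\pi_i/\pi_i-1|.$$

This lies between the loss $\|\tilde\pi-\pi\|_\infty/\|\pi\|_\infty$ of [11] and $h$ times that loss.

### 2.2 Semi-Random Observation Graph Model

The adversary chooses a symmetric matrix $Q=(q_{ij})$ with entries in $[0,1]$ and zero diagonal. The edge indicators $A_e\sim\mathsf{Bernoulli}(q_e)$ are independent. Each sampled pair is compared $k$ times independently, and $\hat p_{ij}$ is the fraction of these comparisons won by $j$. The base probability is $p=\min_eq_e$. We permit $p=0$, so fixed graphs are included.

Let $d_i=\sum_jq_{ij}$, with ordered values $d_*=d_{(1)}\le\dots\le d_{(n)}$. Let $L=\sum_eq_eb_eb_e^{\mathrm T}$, and let $\lambda$ be its second smallest eigenvalue. Comparing with the complete graph and testing on $\delta_i-\mathbf 1/n$ gives $np\le\lambda\le2d_*$. Define

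$$\nu\triangleq\max\Big\{np,\frac{\lambda}{\log n}\Big\},\qquad D\triangleq d_*\min\{1,\nu\},\qquad \Psi\triangleq\max_{\ell\in[n]}\sqrt{\frac{\log(\ell+1)}{d_{(\ell)}}}.$$

Thus $\nu\le\lambda$ and $D\ge d_*\min\{1,np\}$. Moreover, $D=d_*$ if $np\ge1$ or $\lambda\ge\log n$.

### 2.3 Spectral BTL Estimation

Let $\hat S$ be the stochastic matrix with off-diagonal entries $\hat S_{ij}=A_{ij}\hat p_{ij}/n$. The spectral estimate $\hat\pi$ is its stationary distribution, selected by a fixed rule if there are several. Normalizing by the maximum degree instead of $n$, as in [11], gives the same estimate.

## 3 Main Results on Spectral Method

### 3.1 Entrywise Error Bounds

**Theorem 3.1 (Minimum Degree Bound).** *There are constants $C_0,C$ such that if $D\ge C_0\log n$, then for every $k\ge1$, with probability at least $1-n^{-5}$, the stationary distribution is unique and*

$$\operatorname{err}(\hat\pi)\le C\sqrt{\frac{\log n}{kD}}.$$

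The proof is in Appendix A. When $np\ge1$, we have $D=d_*\ge(n-1)p$. The theorem therefore recovers the bound of [11] without its structural assumptions, and improves it by a factor of order $\sqrt{d_*/(np)}$. If all degrees are of order $n$, it applies down to $p\asymp\log n/n^2$.

The next result distinguishes between items. Its hypothesis holds for every adversary once $np\ge C_1\log n$.

**Theorem 3.2 (Itemwise Bound).** *There are constants $C_1,C$ such that the following holds if $\lambda\ge C_1\log n$. For every $k\ge1$, $i\in[n]$, and $1\le t\le10\log n$, with probability at least $1-3\mathrm e^{-t}$,*

$$\Big|\frac{\hat\pi_i}{\pi_i}-1\Big|\le C\Big(\sqrt{\frac{t}{kd_i}}+\frac\beta k\Big),\qquad\text{where }\ \beta\triangleq\min\Big\{\frac1\nu,\ \Psi\sqrt{\frac{\log n}{\lambda}}\Big\}.$$

The proof is in Appendix B. Note that $\beta\le1/(np)$ and $\beta\le\Psi$.

### 3.2 Optimality

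**Theorem 3.3 (Optimality Against Each Adversary).** *Let $h>1$ and $k\ge1$, and fix any $Q$ with $\lambda\ge C_1\log n$.*

*(a) For $1\le t\le5\log n$, with probability at least $1-2\mathrm e^{-t}$,*

$$\operatorname{err}(\hat\pi)\le\frac{C}{\sqrt k}\Big(\Psi+\sqrt{t/d_*}\Big).$$

*(b) For every estimator $\tilde\pi$, even one that knows $Q$, there is $\alpha\in[1,h]^n$ under which $\operatorname{err}(\tilde\pi)\ge c\Psi/\sqrt k$ with probability at least $1/4$.*

The proof is in Appendix C. Since $d_*^{-1/2}\lesssim\Psi$, part (a) gives error $O(\Psi/\sqrt k)$ with probability $0.98$. In this regime, therefore, no reweighting can lower the worst-case error over scores by more than a constant factor, whatever the adversary does.

These theorems also cover the adversary of [19], who sees an Erdős-Rényi graph and adds edges before any outcome is drawn. For $np\ge C\log n$, the final graph has algebraic connectivity at least $np/2$ with high probability, by Lemma A.2. We may then condition on that graph and take $Q$ to be its adjacency matrix.

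The second term of Theorem 3.2 is also necessary.

**Proposition 3.4 (Bias Against a Hub).** *Let all scores be equal. Let $q_{1j}=1$ for all $j\ne1$, and let $q_e=p$ for the other pairs, where $C\log n/n\le p\le c$. For $1\le t\le10\log n$, with probability at least $1-3\mathrm e^{-t}$,*

$$\frac{\hat\pi_1}{\pi_1}-1\le-\frac{c}{npk}+C\sqrt{\frac{t}{nk}}.$$

The proof is in Appendix D. When $k(np)^2=o(n)$, the hub's bias dominates its fluctuations.

### 3.3 Bounds for Stochastic Block Models

**Proposition 3.5 (Sharpness on Block Models).** *Partition $[n]$ into blocks of equal size $n_0\in[2,\sqrt n]$. Let $q_e=1$ within blocks and $q_e=p>0$ across blocks. Then $D=d_*\min\{1,np\}$, and the following hold.*

*(a) If $h>1$ and $D\ge C_0\log n$, then every estimator has error at least $c\sqrt{\log n/(kD)}$ with probability at least $1/4$, for some $\alpha\in[1,h]^n$.*

*(b) If $np\le1$ and $D\le\frac18\log n$, then the graph is disconnected with probability tending to one.*

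The proof is in Appendix C.

## 4 Proof Sketch

Resampling one pair changes the chain by a matrix of rank one. The resulting change in $\hat\pi_i$ is proportional to the gradient of a Green function across that pair. Because $\hat p_{uv}+\hat p_{vu}=1$, the Dirichlet form of the empirical chain controls that of the graph whenever $\hat\pi$ is close to $\pi$. This bounds the sum of the squared changes and gives concentration around the mean.

To locate the mean, we take expectations in the stationarity equations. The bias is then bounded by the length of an electrical flow, with each edge weighted by its effective resistance. An entropy estimate bounds this length.

Both steps presuppose that $\hat\pi$ is close to $\pi$. We justify this by switching the noise on gradually.

## 5 Conclusion

For bounded dynamic range and $\lambda\ge C\log n$, the expected degree sequence determines the minimax entrywise error up to a constant, and the unweighted spectral method attains it. For smaller $\lambda$, Theorem 3.1 is sharp on block models, but we do not claim that it is optimal for every $Q$. We have also not optimized the dependence on $h$.

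## A Proof of Theorem 3.1

The constant $C_0$ is chosen last, and no hidden constant depends on it. Since $D\le n$, a large $C_0$ also forces $n$ to be large. Define

$$\sigma=\frac1{\sqrt k},\qquad D_i=d_i\min\{1,\nu\},\qquad R_e=b_e^{\mathrm T}L^+b_e,\qquad r_e=\frac1{d_u}+\frac1{d_v},$$

$$c_e=\frac{\alpha_u\alpha_v}{\alpha_u+\alpha_v}\in\Big[\frac12,\frac h2\Big],\qquad H=\sum_eq_ec_eb_eb_e^{\mathrm T}.$$

Let $L_A$ and $H_A$ denote $L$ and $H$ with $A_e$ in place of $q_e$.

Generate outcomes for all pairs, including the unobserved ones, and set $\xi_e=\hat p_{uv}-p_{uv}$ and $\omega_e=A_e(1+k\xi_e^2)$. The variables $X_e=(A_e,\xi_e)$ are independent. Let $X'$ be an independent copy of $X$, and let $X^{(e)}$ be $X$ with $X_e$ replaced by $X'_e$. A prime or a superscript $(e)$ marks a quantity computed from $X'$ or $X^{(e)}$.

For $s\in[0,1]$, let $M$ be the Markov generator with rates $M_{uv}=A_e(p_{uv}+s\xi_e)$ and $M_{vu}=A_e(p_{vu}-s\xi_e)$. Then

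$$M=-\sum_ea_eb_e^{\mathrm T},\qquad a_e\triangleq M_{uv}\delta_u-M_{vu}\delta_v.$$

Let $\mu$ be its stationary distribution, selected by a fixed rule, so that $\mu=\hat\pi$ at $s=1$. Put

$$y_i=\mu_i/\pi_i-1,\qquad\Phi=\|y\|_\infty,\qquad m_i=\|\alpha\|_1\mu_i=\alpha_i(1+y_i).$$

Let $z$ be $y$ with each coordinate clipped to $[-\sigma/4,\sigma/4]$. Stationarity reads

$$\sum_e(m^{\mathrm T}a_e)\,b_e=0,\qquad m^{\mathrm T}a_e=A_e\big[c_eb_e^{\mathrm T}y+s\xi_e(m_u+m_v)\big].\tag{1}$$

We use four lemmas, proved in Sections A.1 to A.4.

**Lemma A.1 (Network Estimates).** *If $D\ge1$, then for every $i$:*

*(a) $L^+_{ii}\le4/D_i$. Hence $R_e\le16/D$, and $R_e\le8r_e$ when $\nu\ge1$.*

*(b) $\|H^+\delta_i\|_1\lesssim1/\nu$.*

*(c) $\sum_eq_eR_e|b_e^{\mathrm T}H^+\delta_i|\lesssim\sqrt{\log n/(d_*\nu)}$.*

*(d) $\sum_eq_er_e|b_e^{\mathrm T}H^+\delta_i|\lesssim\beta$, with $\beta$ as in Theorem 3.2.*

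**Lemma A.2 (Sampling).** *Let $\Omega$ be the event that $L_A\succeq L/2$ and $\sum_e\omega_eb_eb_e^{\mathrm T}\preceq9L$. If $D\ge1$, then $\mathbb P(\Omega^c)\le2n\mathrm e^{-D/128}$.*

**Lemma A.3 (Changing One Pair).** *Let $D$ exceed a sufficiently large constant. Consider any value of $X$ with $L_A\succeq L/4$ and $\Phi\le\sigma/2$. Then $\mu$ is unique, and there are vectors $g^i$ with $-Mg^i=\delta_i-\mu_i\mathbf 1$ and $\mu^{\mathrm T}g^i=0$. They satisfy:*

*(a) $\|g^i\|_L^2\lesssim1/D_i$ and $|g^i_j|\lesssim(D_iD_j)^{-1/2}$.*

*(b) $0\le b_e^{\mathrm T}g^u\lesssim R_e$ and $0\le-b_e^{\mathrm T}g^v\lesssim R_e$ for every $e=(u,v)$.*

*(c) For every $e$, every value of $X_e'$, and every $i$,*

$$m_i^{(e)}-m_i=\vartheta_e\,b_e^{\mathrm T}g^i,\qquad\vartheta_e\triangleq(a_e-a_e')^{\mathrm T}m^{(e)},\qquad|\vartheta_e|\lesssim\sigma\sqrt{\omega_e+\omega_e'}.$$

**Lemma A.4 (Concentration Outside a Rare Event).** *For $F=F(X)$, let $V(F)=\sum_e(F-F^{(e)})_+^2$. Suppose that $w>0$, $t\ge1$, $\mathbb P(F\le x_0)\ge1/2$, and $n^2\,\mathbb P(V(F)>w)\le\mathrm e^{-10t}$. Then $\mathbb P(F\ge x_0+5\sqrt{wt})\le\mathrm e^{-t}$.*

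Call $s$ *admissible* if $\mathbb P(\Phi\le\sigma/8)\ge1/2$. Steps 1 to 3 concern an admissible $s$, and Step 4 shows that every $s$ is admissible. By Lemma A.3, on $\Omega\cap\Omega'\cap\{\Phi\le\sigma/2\}$ we have

$$\sum_e(y_i-y_i^{(e)})^2\lesssim\sigma^2\sum_e(\omega_e+\omega_e')(b_e^{\mathrm T}g^i)^2\le18\sigma^2\|g^i\|_L^2\lesssim\frac{\sigma^2}{D_i}.\tag{2}$$

**Step 1: Large errors are rare.** Let $F=\min\{\Phi,\sigma/4\}$. We claim that $V(F)\lesssim\sigma^2/D$ on $\Omega\cap\Omega'$.

If $V(F)>0$, then $\Phi^{(e)}<\sigma/4$ for some $e$. Also $L_{A^{(e)}}\succeq(1/2-R_e)L\succeq L/4$. We can thus apply Lemma A.3 at $X^{(e)}$, treating $X$ as the changed configuration. Since $(\omega_e+\omega'_e)b_eb_e^{\mathrm T}\preceq18L$, it gives $\|y-y^{(e)}\|_\infty\lesssim\sigma/\sqrt D$. Hence $\Phi\le\sigma/2$, and (2) applies. Choose $i$ with $|y_i|=\Phi$. For every pair $e$ we have $(F-F^{(e)})_+\le|y_i-y_i^{(e)}|$, which proves the claim.

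Apply Lemma A.4 with $x_0=\sigma/8$ and $t=111\log n$. For large $C_0$, Lemma A.2 verifies its hypothesis, and $5\sqrt{wt}\le\sigma/8$. Therefore

$$\mathcal H\triangleq\Omega\cap\{\Phi<\sigma/4\}\quad\text{satisfies}\quad\mathbb P(\mathcal H^c)\le n^{-110}.\tag{3}$$

Put $\varepsilon=\sigma n^{-10}$. By Cauchy-Schwarz, a variable with second moment $O(\sigma^2)$ has expectation $O(\varepsilon)$ over any event of probability $O(n^{-110})$. We use this repeatedly to discard exceptional events.

**Step 2: Fluctuations.** Clipping is a contraction, so (2) gives $V(\pm z_i)\lesssim\sigma^2/D_i$ on $\mathcal H\cap\Omega'$. Elsewhere $V(\pm z_i)\le n^2\sigma^2$. The Efron-Stein inequality $\operatorname{Var}F\le\mathbb EV(F)$ [2, Theorem 3.1] yields

$$\operatorname{Var}z_i\lesssim\sigma^2/D_i.\tag{4}$$

Apply Lemma A.4 to $\pm z_i$ at a median. A median is within one standard deviation of the mean, and $y=z$ on $\mathcal H$. Hence

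$$\mathbb P\big(|y_i-\mathbb Ez_i|>C\sigma\sqrt{t/D_i}\big)\le3\mathrm e^{-t}\qquad(1\le t\le10\log n).\tag{5}$$

**Step 3: Bias.** Define

$$\gamma_e=\operatorname{Cov}(A_e,\,b_e^{\mathrm T}z),\qquad\tau_e=\operatorname{Cov}(A_e\xi_e,\ \alpha_uz_u+\alpha_vz_v).$$

If $G$ depends only on $X_e$, then

$$\operatorname{Cov}(G,F)=\tfrac12\mathbb E\big[(G-G')(F-F^{(e)})\big].\tag{6}$$

On $\mathcal H$, Lemma A.3(b,c) shows that resampling $e$ changes $z_u$ and $z_v$ by $O(\sigma R_e\sqrt{\omega_e+\omega_e'})$. We also have $|A_e-A'_e|\le\sqrt{\omega_e+\omega'_e}$, $|A_e\xi_e-A'_e\xi'_e|\lesssim\sigma\sqrt{\omega_e+\omega'_e}$, and $\mathbb E\omega_e\le2q_e$. Thus

$$|\gamma_e|\lesssim\sigma q_eR_e+\varepsilon,\qquad|\tau_e|\lesssim\sigma^2q_eR_e+\varepsilon.\tag{7}$$

On $\mathcal H$, equation (1) holds with $z$ in place of $y$ and $\alpha_i(1+z_i)$ in place of $m_i$. Taking expectations gives

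$$H\,\mathbb Ez=-\sum_e\big(c_e\gamma_e+s\tau_e+O(\varepsilon)\big)b_e.$$

Since $\pi^{\mathrm T}y=0$, we have $\pi^{\mathrm T}\mathbb Ez=O(\varepsilon)$. Hence $\mathbb Ez_i=(\delta_i-\pi)^{\mathrm T}H^+H\,\mathbb Ez+O(\varepsilon)$. By Lemma A.1(b), $\sum_e|b_e^{\mathrm T}H^+\delta_i|\lesssim n/\nu\le n^2$, so terms of size $O(\varepsilon)$ per pair contribute $O(\sigma/n)$ in total. We obtain

$$\|\mathbb Ez\|_\infty\lesssim\max_i\sum_e(|\gamma_e|+|\tau_e|)\,|b_e^{\mathrm T}H^+\delta_i|+\frac\sigma n.\tag{8}$$

By (7) and Lemma A.1(c), this is $O(\sigma\sqrt{\log n/D})$. Now use (5) with $t=7\log n$ and a union bound. With probability at least $1-n^{-5}$, the event $\mathcal H$ holds and

$$\Phi\le C\sigma\sqrt{\log n/D}\le\sigma/16.\tag{9}$$

**Step 4: Continuation in $s$.** At $s=0$, detailed balance gives $y=0$ on $\Omega$. So $0$ is admissible.

Let $s$ be admissible, and let $\tilde M,\tilde m,\tilde y$ correspond to another value $\tilde s\in[0,1]$. On the event of (9),

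$$|\tilde y_i-y_i|\le|\tilde m_i-m_i|=|\tilde m^{\mathrm T}(\tilde M-M)g^i|\le hn^2|\tilde s-s|.$$

Here we used $\|\tilde m\|_1\le hn$ and $|b_e^{\mathrm T}g^i|\le1$, the latter by Lemma A.3(a). Thus every $\tilde s$ within $\sigma/(16hn^2)$ of $s$ is admissible. Finitely many such steps reach $s=1$. So (3) to (9) hold at $s=1$, and Lemma A.3 gives uniqueness on $\mathcal H$. ∎

### A.1 Proof of Lemma A.1

**(a)** We have $d_i\delta_i=L\delta_i+Q\delta_i$. Here $\|L\delta_i\|_{L^+}^2=d_i$ and $\|Q\delta_i\|_{L^+}^2\le\sum_jq_{ij}^2/\lambda\le d_i/\lambda$. Hence $\|\delta_i\|_{L^+}\le d_i^{-1/2}(1+\lambda^{-1/2})\le2/\sqrt{D_i}$. The bounds on $R_e$ follow from the triangle inequality.

**(b)** Write $H^+\delta_i=\int_0^\infty\mathrm e^{-tH}(\delta_i-\mathbf 1/n)\,dt$. The matrix $\mathrm e^{-tH}$ is doubly stochastic, so the integrand has $\ell^1$ norm at most $\min\{2,\sqrt n\,\mathrm e^{-\lambda t/2}\}$. This gives the bound $O(\log n/\lambda)$.

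Also, $H-\frac p2(nI-\mathbf 1\mathbf 1^{\mathrm T})$ is a Laplacian with nonnegative weights. The same norm is therefore at most $2\mathrm e^{-npt/2}$, which gives the bound $4/(np)$.

**Preparation for (c) and (d).** We have

$$H^+\delta_i=(H+\nu I)^{-1}\big(\delta_i-\mathbf 1/n+\nu H^+\delta_i\big),$$

and the last vector has $\ell^1$ norm $O(1)$ by (b). It thus suffices to prove (c) and (d) with $H^+\delta_i$ replaced by

$$f=(H+\nu I)^{-1}\delta_j=\int_0^\infty\mathrm e^{-\nu t}\mathrm e^{-tH}\delta_j\,dt,$$

for an arbitrary $j$. This vector is nonnegative, and $\|f\|_1=1/\nu$. We record three further properties.

First, $(H+\nu I)f\ge0$ entrywise and $\nu\le2d_u$. These imply

$$\sum_vq_{uv}(f_u+f_v)\lesssim d_uf_u.\tag{10}$$

Second, for nonempty $U\subseteq[n]$,

$$\sum_{u\in U}f_u\le\frac{|U|}{n\nu}+\int_0^\infty\min\big\{1,\sqrt{|U|}\,\mathrm e^{-\lambda t/2}\big\}\,dt\lesssim\frac{\log(|U|+1)}\lambda.\tag{11}$$

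The last step uses $\nu\ge\lambda/\log n$ and $|U|\log(n)/n\le\log(|U|+1)$.

Third, let $\ell\in[n]$, $\theta=1/(\ell\lambda)$, and $\psi_u=\log(1+f_u/\theta)\ge0$. Then

$$\sum_eq_e\frac{(f_u-f_v)^2}{f_u+f_v+\theta}\le2\psi^{\mathrm T}Hf=2(\psi_j-\nu\psi^{\mathrm T}f)\lesssim\log(\ell+1),\tag{12}$$

because $f_j\lesssim1/\lambda$ by (11).

**(d)** The sum to be bounded equals $\sum_uT_u$, where $T_u=d_u^{-1}\sum_vq_{uv}|f_u-f_v|$. By (10), it is $O(1/\nu)$.

For the other bound, label the items in order of increasing degree. For integers $N\ge0$, let $U_N=\{u:2^{N-1}<\log(u+1)\le2^N\}$. Then $\log(|U_N|+1)\le2^N$, and $1/d_u\le2^{1-N}\Psi^2$ on $U_N$. If $U_N$ is nonempty, apply Cauchy-Schwarz and (10) to (12) with $\ell=|U_N|$:

$$\sum_{u\in U_N}T_u\lesssim2^{N/2}\Big(\sum_{u\in U_N}\frac{f_u+\theta}{d_u}\Big)^{1/2}\lesssim\frac{2^{N/2}\Psi}{\sqrt\lambda}.$$

Summing over $N$ with $2^{N-1}<\log(n+1)$ gives $O(\Psi\sqrt{\log n/\lambda})$.

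**(c)** Let $\tilde f=f+\mathbf 1/(n\lambda)$. This vector satisfies (10), and $\|\tilde f\|_1\le2/\nu$. By Cauchy-Schwarz and (12) with $\ell=n$, it suffices to prove

$$\sum_eq_eR_e^2(\tilde f_u+\tilde f_v)\lesssim\frac1{d_*\nu}.\tag{13}$$

Let $\Delta$ be the diagonal part of $H$, let $P=I-\Delta^{-1}H$, and let $K=PH^+P^{\mathrm T}\succeq0$. The matrix $P$ is stochastic, with entries at most $h/d_*$. From $b_e=H\Delta^{-1}b_e+P^{\mathrm T}b_e$ and $H\preceq2\Delta$, we get

$$R_e\lesssim\|b_e\|^2_{H^+}\lesssim r_e+b_e^{\mathrm T}Kb_e.$$

If $r_e$ is the larger of the two terms, then $R_e^2\lesssim r_e^2$. Otherwise $R_e^2\le16R_e\lesssim b_e^{\mathrm T}Kb_e$. In both cases $R_e^2\lesssim r_e^2+b_e^{\mathrm T}Kb_e$. The term $r_e^2$ contributes $O(1/(d_*\nu))$ to (13), by $r_e\le2/d_*$ and (10).

For the other term, put $\kappa_u=K_{uu}$. Expanding $b_e^{\mathrm T}Kb_e=K_{uu}+K_{vv}-2K_{uv}$ gives

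$$\sum_eq_ec_e(\tilde f_u+\tilde f_v)\,b_e^{\mathrm T}Kb_e=2\sum_u\tilde f_u(HK)_{uu}-\kappa^{\mathrm T}H\tilde f.$$

Since $HP=P^{\mathrm T}H$, we have $HK=P^{\mathrm T}(I-\mathbf 1\mathbf 1^{\mathrm T}/n)P^{\mathrm T}$. Hence $(HK)_{uu}\le(P^2)_{uu}\le h/d_*$. Finally,

$$-\kappa^{\mathrm T}H\tilde f=\nu\kappa^{\mathrm T}f-\kappa_j\le\max_u\kappa_u\le\frac2\lambda\max_u\|P^{\mathrm T}\delta_u\|_2^2\le\frac{2h}{d_*\lambda}.$$

As $\lambda\ge\nu$, this proves (13). ∎

### A.2 Proof of Lemma A.2

We use [18, Theorem 3.6]: for independent random symmetric matrices $Y_e$ and $\theta>0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_eY_e\Big)\ge x\Big)\le\mathrm e^{-\theta x}\operatorname{tr}\exp\Big(\sum_e\log\mathbb E\,\mathrm e^{\theta Y_e}\Big).$$

Work on $\mathbf 1^\perp$, and let $B_e=L^{-1/2}b_eb_e^{\mathrm T}L^{-1/2}$ and $\theta=D/16$. Then $\sum_eq_eB_e=I$, and $0\preceq\theta B_e\preceq I$ by Lemma A.1(a). By convexity, $\mathrm e^{x\theta B_e}\preceq I+(\mathrm e^x-1)\theta B_e$ for every real $x$.

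Hoeffding's bound $\mathbb P(k\xi_e^2\ge x)\le2\mathrm e^{-2x}$ gives $\mathbb E\,\mathrm e^{k\xi_e^2}\le3$, so $\mathbb E(\mathrm e^{\omega_e}-1)\le8q_e$. Consequently,

$$\log\mathbb E\,\mathrm e^{\theta\omega_eB_e}\preceq8\theta q_eB_e,\qquad\log\mathbb E\,\mathrm e^{-\theta A_eB_e}\preceq-\tfrac58\theta q_eB_e.$$

Take $Y_e=\omega_eB_e$ with $x=9$, and then $Y_e=-A_eB_e$ with $x=-1/2$. The two failure probabilities are at most $n\mathrm e^{-\theta}$ and $n\mathrm e^{-\theta/8}$. ∎

### A.3 Proof of Lemma A.3

We have $1/2\le m_u\le3h/2$ and $M_{uv}+M_{vu}=A_e$. By stationarity, every vector $f$ satisfies

$$-\sum_um_uf_u(Mf)_u=\frac12\sum_{u\ne v}m_uM_{uv}(f_u-f_v)^2\ge\frac14\|f\|_{L_A}^2\ge\frac1{16}\|f\|_L^2.\tag{14}$$

So the kernel of $M$ consists of the constant vectors. It follows that $\mu$ is unique, that the range of $M$ is $\mu^\perp$, and that the vectors $g^i$ exist.

**(a)** Lemma A.1(a), together with $\|\mu\|_2^2\lesssim1/n$ and $n\lambda\ge D_j$, gives $\|\delta_j-\mu\|_{L^+}\lesssim D_j^{-1/2}$. Since $\delta_j-\mu\perp\mathbf 1$,

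$$|g^i_j|=|(\delta_j-\mu)^{\mathrm T}g^i|\lesssim D_j^{-1/2}\|g^i\|_L.$$

Taking $f=g^i$ in (14) gives $\|g^i\|_L^2\le16m_ig^i_i$. Both claims follow.

**(b)** At a maximum of $g^i$, the vector $-Mg^i$ has a nonnegative entry. Its entries away from $i$ equal $-\mu_i<0$, so the maximum is at $i$. This gives the signs.

Let $f=g^u/m_u-g^v/m_v$, so that $-Mf=\delta_u/m_u-\delta_v/m_v$. By (14),

$$\|f\|_L^2\le16\,b_e^{\mathrm T}f\le16\sqrt{R_e}\,\|f\|_L.$$

Hence $b_e^{\mathrm T}f\le16R_e$. The claim follows because $b_e^{\mathrm T}f=|b_e^{\mathrm T}g^u|/m_u+|b_e^{\mathrm T}g^v|/m_v$.

**(c)** Stationarity of $m^{(e)}$ gives

$$m_i^{(e)}-m_i=-(m^{(e)})^{\mathrm T}Mg^i=(m^{(e)})^{\mathrm T}(M^{(e)}-M)g^i=\vartheta_e\,b_e^{\mathrm T}g^i.$$

Substituting this into the definition of $\vartheta_e$ yields

$$\vartheta_e\Big(1-\sum_{j\in\{u,v\}}(a_e-a_e')_j\,b_e^{\mathrm T}g^j\Big)=m^{\mathrm T}(a_e-a_e').\tag{15}$$

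By (b), the sum is $O(1/D)$, so its absolute value is at most $1/2$. By the second formula in (1), the right side is $O(\sigma\sqrt{\omega_e+\omega_e'})$. ∎

### A.4 Proof of Lemma A.4

Rescale so that $x_0=0$ and $w=1$. Let $G=\min\{F_+,5\sqrt t\}$, so that $V(G)\le\min\{V(F),25tn^2\}$. For $0\le\theta\le\sqrt t$,

$$\mathbb E[\mathrm e^{\theta G}V(G)]\le\mathbb E\,\mathrm e^{\theta G}+25t\,\mathrm e^{5t-10t}\le2\,\mathbb E\,\mathrm e^{\theta G}.$$

At $\theta=0$, Efron-Stein gives $\operatorname{Var}G\le2$. Since $\mathbb P(G=0)\ge1/2$, this implies $\mathbb EG\le2$.

Write $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. The modified logarithmic Sobolev inequality [2, Theorem 6.15] implies that $\operatorname{Ent}(\mathrm e^{\theta G})\le\theta^2\,\mathbb E[\mathrm e^{\theta G}V(G)]$ for $\theta\ge0$. Hence $\theta^{-1}\log\mathbb E\,\mathrm e^{\theta G}$ has derivative at most $2$ on $(0,\sqrt t]$. Integrating gives $\log\mathbb E\,\mathrm e^{\sqrt t\,G}\le2\sqrt t+2t\le4t$. By Markov's inequality, $\mathbb P(G\ge5\sqrt t)\le\mathrm e^{-t}$. ∎

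## B Proof of Theorem 3.2

Take $C_1=4C_0$ and $s=1$. Then $\nu\ge1$ and $D_i=d_i\ge\lambda/2$, so Appendix A applies and $R_e\le8r_e$. We need a sharper bound on $\gamma_e$ than (7). The following lemma is proved in Section B.1.

**Lemma B.1 (Covariance with the Graph).** *If $\lambda\ge C_1\log n$, then $|\gamma_e|\lesssim q_er_e(\sigma^2+\sigma/n)+\varepsilon$.*

Insert this and the bound on $\tau_e$ from (7) into (8). By Lemma A.1(d) and $\beta\le1$,

$$\|\mathbb Ez\|_\infty\lesssim\beta\sigma^2+\sigma/n.$$

Since $\sigma/n\le\sigma/\sqrt{d_i}$, the theorem follows from (5). ∎

### B.1 Proof of Lemma B.1

**The conditional mean.** Let $\bar z=\mathbb E[z\mid A]$. Fix a graph $A$ with $L_A\succeq L/2$. Conditionally on $A$, the data follow our model with $Q=A$. That model has algebraic connectivity at least $\lambda/2\ge\log n$ and minimum degree at least $d_*/2\ge C_0\log n$, so Appendix A applies to it. Its covariances $\gamma_e$ vanish because its graph is deterministic. Thus (7), (8), and Lemma A.1(b,c) give

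$$\|\bar z\|_\infty\lesssim\sigma^2+\sigma/n\quad\text{and}\quad\max_i\|H_A^+\delta_i\|_1\lesssim1\qquad\text{whenever }L_A\succeq L/2.\tag{16}$$

**Inserting an edge.** Fix $e=(u,v)$. On $\mathcal H$, define

$$f=\frac{g^u}{\alpha_u}-\frac{g^v}{\alpha_v},\qquad\hat\rho=b_e^{\mathrm T}f,\qquad\hat\chi=\frac{\hat\rho}{1+c_e\hat\rho},$$

and set $\hat\chi=0$ off $\mathcal H$. Lemma A.3 gives $0\le\hat\chi\le\hat\rho\lesssim r_e$ and $\|f\|_L^2\lesssim r_e$ on $\mathcal H$.

By (6) and the symmetry between $X_e$ and $X'_e$,

$$\gamma_e=\mathbb E\big[(1-A_e)A_e'\,b_e^{\mathrm T}(z^{(e)}-z)\big].$$

Replacing $z^{(e)}-z$ by $\mathbb 1_{\mathcal H}(y^{(e)}-y)$ costs $O(\varepsilon)$. Indeed, the two agree when both $X$ and $X^{(e)}$ lie in $\mathcal H$, and their coordinates have second moments $O(\sigma^2)$ by Lemma A.3.

On $\mathcal H\cap\{A_e=0,A'_e=1\}$, we have $a_e=0$ and $a'_e=(c_e/\alpha_u+\xi'_e)\delta_u-(c_e/\alpha_v-\xi'_e)\delta_v$. So (15) gives

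$$\begin{aligned}b_e^{\mathrm T}(y^{(e)}-y)=\vartheta_e\hat\rho&=-\hat\rho\,\frac{c_eb_e^{\mathrm T}y+\xi_e'(m_u+m_v)}{1+c_e\hat\rho+\xi_e'\,b_e^{\mathrm T}(g^u+g^v)}\\&=-\hat\chi\big[c_eb_e^{\mathrm T}y+\xi_e'(m_u+m_v)\big]+O\big(r_e^2|\xi_e'|(\sigma+|\xi_e'|)\big).\end{aligned}$$

The variable $\xi_e'$ is centered and independent of $(X,A_e')$. Therefore

$$\gamma_e=-q_ec_e\,\mathbb E\big[(1-A_e)\hat\chi\,b_e^{\mathrm T}z\big]+O(q_er_e\sigma^2+\varepsilon).\tag{17}$$

**Comparing $\hat\chi$ with a function of the graph.** If $L_A\succeq L/2$, let $\phi=H_A^+b_e$, $\rho=b_e^{\mathrm T}\phi\ge0$, and $\chi=\rho/(1+c_e\rho)$. Otherwise let $\chi=0$. Then $\chi$ depends only on $A$ and lies in $[0,2]$.

On $\mathcal H$, we have $-Mf=\delta_u/\alpha_u-\delta_v/\alpha_v-(b_e^{\mathrm T}y)\mathbf 1/\|\alpha\|_1$. Taking the inner product with the vector $(\alpha_j\phi_j)_j$ gives

$$\hat\rho+\sum_{i<j}A_{ij}\xi_{ij}(\alpha_i\phi_i+\alpha_j\phi_j)(f_i-f_j)=\rho-(b_e^{\mathrm T}y)\,\pi^{\mathrm T}\phi.$$

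By (16), $\|\phi\|_1\lesssim1$, so the last term is $O(\sigma/n)$. Moreover,

$$\sum_{i<j}A_{ij}\xi_{ij}^2(f_i-f_j)^2\le9\sigma^2\|f\|_L^2,\qquad\sum_{i<j}A_{ij}(\phi_i^2+\phi_j^2)\le\|\phi\|_{L_A}^2+\|\phi\|_1^2\le2\rho+\|\phi\|_1^2\lesssim1.$$

Cauchy-Schwarz now gives $|\hat\chi-\chi|\le|\hat\rho-\rho|\lesssim\sigma\sqrt{r_e}$ on $\mathcal H$.

**Conclusion.** Since $\mathbb E[z-\bar z\mid A]=0$, the expectation in (17) equals

$$\mathbb E\big[(1-A_e)\hat\chi\,b_e^{\mathrm T}\bar z\big]+\mathbb E\big[(1-A_e)(\hat\chi-\chi)\,b_e^{\mathrm T}(z-\bar z)\big].$$

The first term is $O(r_e(\sigma^2+\sigma/n))$ by (16). By (4), $\mathbb E[(b_e^{\mathrm T}(z-\bar z))^2]\le\operatorname{Var}(b_e^{\mathrm T}z)\lesssim\sigma^2r_e$. So the second term is $O(r_e\sigma^2+\varepsilon)$. ∎

## C Proofs of Theorem 3.3 and Proposition 3.5

For Theorem 3.3(a), apply Theorem 3.2 to the item of degree $d_{(\ell)}$ with parameter $t+2\log(\ell+1)\le10\log n$. The failure probabilities sum to at most $3\mathrm e^{-t}\sum_{\ell\ge1}(\ell+1)^{-2}\le2\mathrm e^{-t}$. The bound follows from the definition of $\Psi$ and from $\beta/k\le\Psi/\sqrt k$.

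The lower bounds use a standard testing argument, given in Section C.1.

**Lemma C.1 (Testing Bound).** *Let $h>1$, and let $U_1,\dots,U_\ell$ be disjoint nonempty proper subsets of $[n]$. Suppose that $\sum_{u\in U_j,\,v\notin U_j}q_{uv}\le B$ for all $j$, where $B\ge\log(\ell+1)$. Then every estimator has error at least $c\sqrt{\log(\ell+1)/(kB)}$ with probability at least $1/4$, for some $\alpha\in[1,h]^n$.*

For Theorem 3.3(b), choose $\ell$ attaining the maximum in $\Psi$. Apply the lemma to the $\ell$ singletons of smallest degree, with $B=d_{(\ell)}\ge\lambda/2\ge\log(n+1)$. ∎

In Proposition 3.5, vectors that are constant on blocks show that $\lambda=np$. Hence $\nu=np$, which gives the formula for $D$. All expected degrees equal $d_*\ge n_0/2$.

For part (a) with $np\ge1$, apply the lemma to all singletons with $B=D$. For $np<1$, apply it to the $\ell=n/n_0\ge\sqrt n$ blocks with $B=2D$. This is valid because each block has cut weight at most $n_0np\le2D$.

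For part (b), contract the blocks. The result is an Erdős-Rényi graph on $\ell$ vertices with edge probability at most $n_0^2p\le2D/\ell\le\log(\ell)/(2\ell)$. This is below the classical connectivity threshold $\log(\ell)/\ell$ by a factor of two, so the graph is disconnected with probability tending to one. ∎

### C.1 Proof of Lemma C.1

Let $\eta=\min\{1,h-1\}\sqrt{\log(\ell+1)/(kB)}$, so that $k\eta^2\le1$. Let $\mathbb P_0$ be the law of the data when all scores equal $1$. Let $\mathbb P_j$ be the law when the scores in $U_j$ are raised to $1+\eta$. Let $E_j$ be the event that the estimate has error at most $\eta/10$ relative to the $j$th score vector.

Any two of these score vectors differ by a factor of at least $1+\eta$ in some ratio $\pi_u/\pi_v$. Since $\big(\frac{1+\eta/10}{1-\eta/10}\big)^2<1+\eta$, the events $E_0,\dots,E_\ell$ are disjoint.

Only pairs leaving $U_j$ have different laws under $\mathbb P_j$ and $\mathbb P_0$. One comparison on such a pair has $\chi^2$ divergence $\eta^2/(2+\eta)^2\le\eta^2/4$. Hence

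$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2\Big]\le\prod_{u\in U_j,\,v\notin U_j}\Big(1+q_{uv}\big[(1+\eta^2/4)^k-1\big]\Big)\le\mathrm e^{Bk\eta^2/2}\le\sqrt{\ell+1}.$$

Suppose that $\mathbb P_j(E_j)\ge3/4$ for all $j\ge0$. Then some $j\ge1$ has $\mathbb P_0(E_j)\le1/(4\ell)$. Cauchy-Schwarz gives $9/16\le\sqrt{\ell+1}/(4\ell)\le\sqrt2/4$, a contradiction. ∎

## D Proof of Proposition 3.4

Take $\alpha=\mathbf 1$ and $s=1$. Appendix A applies, with $D_1=n-1$ and $D_j=d_j\in[np,2np]$ for $j\ne1$. Since $\sum_jy_j=0$, the first coordinate of (1) reads

$$\frac n2\,y_1=-\sum_{j\ne1}\xi_{1j}(2+y_1+y_j).$$

Restricting to $\mathcal H$ and taking expectations gives

$$\mathbb Ez_1=-\frac2n\sum_{j\ne1}\tau_{(1,j)}+O(\varepsilon).\tag{18}$$

Fix $e=(1,j)$. When both $X$ and $X^{(e)}$ lie in $\mathcal H$, Lemma A.3(c) shows that the integrand in formula (6) for $\tau_e$ equals

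$$(\xi_e-\xi_e')^2\,\big(m_1^{(e)}+m_j^{(e)}\big)\,\big(g^j_j-g^j_1+g^1_j-g^1_1\big).$$

The middle factor is at least $1$. By Lemma A.3(a), each of $g^j_1$, $g^1_j$, and $g^1_1$ is $O(1/(n\sqrt p))$.

To bound $g^j_j$ from below, take $f=g^j$ in (14) and keep only the transitions out of $j$. On $\Omega$, the total rate of these transitions is at most $9d_j$. Also $\sum_{v\ne j}M_{jv}(g^j_j-g^j_v)=1-\mu_j$. By Cauchy-Schwarz,

$$g^j_j\ge\frac12\sum_{v\ne j}M_{jv}(g^j_j-g^j_v)^2\ge\frac{(1-\mu_j)^2}{18d_j}\gtrsim\frac1{np}.$$

When $p$ is below a sufficiently small constant, this term dominates the other three. Since $\mathbb E(\xi_e-\xi_e')^2=1/(2k)$, we obtain $\tau_e\ge c/(npk)-O(\varepsilon)$. By (18), $\mathbb Ez_1\le-c/(npk)+O(\varepsilon)$. The proposition now follows from (5) with $i=1$, because $\varepsilon\le1/\sqrt{nk}$. ∎
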